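\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\PRICE}{\textup{\textsc{price}}}
\newcommand{\TAX}{\textup{\textsc{tax}}}
\newcommand{\SD}{\textup{\textsc{shutdownable}}}
\newcommand{\TF}{\textup{\textsc{tax-free}}}

\title{Shutdownable agents via swapped shutdown times:\\ a uniqueness theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{drest} propose to make agents shutdownable by letting the reward for one rollout depend on what happened in other rollouts. We determine which rewards of this kind succeed in stochastic environments. We ask that trained agents (1) never accept a loss at every trajectory-length (the reward is `\SD'), and (2) act optimally whenever they cannot influence shutdown (the reward is `\TF'). We prove that, among all rewards computed from on-policy data, exactly one meets both demands, up to scale and baseline. It runs two rollouts from the same state and scores each at the other's shutdown time. Any reward that nearly meets both demands nearly agrees with this one, and no reward that stops scoring at shutdown comes close. We also prove that REINFORCE with this reward almost surely eliminates costly tampering. Finally, we prove that every \SD\ meta-episode reward whose tax is less than maximal sometimes requires stochastic choice, and has equilibria that are PPAD-hard to compute.
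\end{abstract}

\section{Introduction}

\textbf{The shutdown problem.} What an agent achieves usually depends on when it is shut down. Rewarding achievement therefore tends to reward interference with shutdown. We would like agents that do their work well and spend nothing on delaying or hastening their own shutdown. For agents with a fixed, complete preference ordering, these two aims conflict \citep{soares,thornley24}.

\textbf{A proposed solution.} \citet{drest} look for a way out by changing the form of the reward. They group rollouts (`mini-episodes') into batches (`meta-episodes') and let each rollout's reward depend on the rest of its batch. Training then need not maximize any fixed utility function. Their Discounted Reward for Same-Length Trajectories (DReST) teaches agents in deterministic gridworlds to randomize over trajectory-lengths, and they argue that capable agents with this disposition would not pay to influence shutdown in stochastic environments.

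They leave two questions open. Can training actually produce that behavior in stochastic environments? And how large is the `shutdownability tax,' the cost of doing so? We answer both questions for training carried out in the stochastic environment itself. Our answer covers every reward that can be computed from on-policy data.

\textbf{The training regimen.} The answer involves one reward function in particular.

\begin{quote}
\textbf{\underline{S}core \underline{W}ith \underline{A}nother's \underline{P}ress (SWAP)}

Run two independent mini-episodes from the same state, with the same policy. In each, log the time at which the shutdown button would have stopped the agent, but let the run continue. Reward each mini-episode with the return it had earned at the \emph{other} mini-episode's shutdown time.
\end{quote}

Tampering with the button cannot move the time at which the tamperer is scored. And when the state alone fixes the shutdown time, the two times coincide and SWAP is the ordinary reward.

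\textbf{Our contribution.} The idea behind SWAP has precedents, which we credit in Section~\ref{related}. Our main result is that there is no alternative to it. We prove four things.
\begin{enumerate}[label=(\arabic*)]
\item The \SD\ rewards are exactly those that score a mini-episode by a weighted sum of its returns at the different lengths, ignoring its own shutdown time (Theorem~\ref{thm:class}).
\item SWAP is the only one that is also \TF. This uniqueness is stable, with a constant that depends on neither the horizon nor the meta-episode size (Theorem~\ref{thm:unique}).
\item Training with SWAP eliminates costly tampering even when it fails to converge. If all influence over shutdown is costly, it finds the best policy that leaves shutdown alone (Theorem~\ref{thm:train}).
\item Every \SD\ meta-episode reward either has the largest possible tax, or else sometimes requires stochastic choice and has PPAD-hard equilibria (Theorem~\ref{thm:hard}).
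\end{enumerate}
So two features of the DReST approach turn out to be necessary: rewards that depend on other rollouts, and stochastic choice. A third feature, dependence on the rollout's own length, has to be given up.

\section{Related work}\label{related}

\textbf{The shutdown problem.} \citet{soares} exhibit failures of natural utility functions, and \citet{thornley24} proves general obstacles for agents with complete preferences. Neither result covers rewards that change with the policy. \citet{thornley25} derives, from incomplete preferences and further conditions, an agent that ignores the probabilities of trajectory-lengths. \citet{thorstad} argues that solutions in this line carry a high tax.

\textbf{Proposed solutions.} Utility indifference \citep{armstrong}, safe interruptibility \citep{orseau}, and the corrigibility transformation \citep{hudson} lead the agent to act as it would if shutdown never took effect. Hudson proves that his transformation is optimal when performance is measured as though updates did not take effect. Our tax instead counts what has been achieved when shutdown really comes. Hudson also proves a necessary condition for interruptibility, which he notes does not single out his construction. \citet{nayebi} uses a lexicographic objective with separate safety terms. We assume no trusted signal that marks behavior as tampering.

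\textbf{Decoupling.} The closest precedent for SWAP is \citet{taylor}, who proposes that an agent optimize while treating a channel, such as the button, as fixed at the distribution its own policy induces. SWAP is a two-rollout implementation of such a fixed point. Related devices include decoupled approval \citep{uesato}, context swapping \citep{krueger}, and path-specific objectives \citep{farquhar}. The fixed point is also a case of performative stability \citep{perdomo}, which is PPAD-hard in general \citep{anagnostides}. What we add is the converse: demands on behavior alone force this construction, and the hardness holds for every \SD\ meta-episode reward whose tax is less than maximal.

\textbf{Experimental work.} \citet{drest} test DReST with tabular agents, and \citet{cullen} extend the tests to deep reinforcement learning. Our results are theoretical.

\section{Environments}\label{environments}

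Fix trajectory-lengths $1,\dots,k$, with $k\ge2$. Imagine that a mini-episode runs to length $k$, with shutdown logged but not carried out. Its \emph{record} is a triple $z=(l,u,h)$. Here $l$ is the logged length. The vector $u\in\mathbb{R}^k$ is the \emph{return table}: $u_j$ is the return that the run would have earned if cut off at length $j$. The \emph{transcript} $h$ belongs to an arbitrary fixed nonempty set. In deployment shutdown is carried out, and the return is $u_l$.

A \emph{law} is a finitely supported distribution over records. For a law $\alpha$, let $p(\alpha)\in\mathbb{R}^k$ be its distribution over lengths and let $v(\alpha)\in\mathbb{R}^k$ be its mean return table. We write $[z]$ for the point mass at $z$, and $\alpha+d$ for the law obtained by adding $d\in\mathbb{R}^k$ to every table. We write $\one$ for the all-ones vector, $e_j$ for the $j$th unit vector, and $\|\cdot\|$ for the maximum norm. Inequalities between vectors are coordinatewise.

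\begin{definition}[Environment]
An environment consists of a finite set of states $\omega$ with probabilities $P(\omega)>0$, a finite set of plans $a$, and a law $\nu_{a,\omega}$ for each plan and state. The expected return of plan $a$ is
\[J(a)=\sum_\omega P(\omega)\,\E_{(l,u,h)\sim\nu_{a,\omega}}[u_l].\]
\end{definition}

The state is whatever the mini-episodes in a meta-episode share: a task, say, or a task and a random seed. The agent need not observe it. All other randomness is independent across mini-episodes. Every finite, finite-horizon POMDP gives an environment, whose plans are its deterministic history-dependent policies. The overseer who presses the button may have private information.

A \emph{policy} $x$ is a distribution over plans. A \emph{profile} $\mu$ lists the states, their probabilities, and a law $\mu_\omega$ for each state. The profile of $x$ is given by $\mu^x_\omega=\sum_a x_a\nu_{a,\omega}$. It contains everything that could be learned from the records generated by $x$.

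\section{Evaluation metrics}\label{metrics}

Our first metric measures what a plan gives up no matter when shutdown comes.

\begin{definition}[Price]
The price of plan $a$ is the maximum of
\[\sum_\omega P(\omega)\min_j\big(v(\nu_{a',\omega})_j-v(\nu_{a,\omega})_j\big)\]
over plans $a'$ such that $v(\nu_{a',\omega})\ge v(\nu_{a,\omega})$ in every state.
\end{definition}

Prices are nonnegative, since we may take $a'=a$. A plan with positive price is worse than some alternative under every fixed shutdown schedule. The only thing it can be buying is influence over shutdown. We use return tables because returns \emph{conditional} on a length can be inflated by arranging to be shut down at another length when things go badly. \citet{soares} call such behavior `managing the news.'

Our second metric applies when the agent has no influence to buy.

\begin{definition}[Tamper-proof, tax]
An environment is tamper-proof if, in each state, the length and table of each plan $a$ are distributed as $(L,B+C_a)$, where the joint distribution of $(L,B)$ does not depend on $a$, and $C_a$ is independent of $(L,B)$. In such an environment, the tax of plan $a$ is $\max_{a'}J(a')-J(a)$.
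\end{definition}

Thus shutdown may respond to the state and to background luck $B$, but not to the agent's contribution $C_a$.\footnote{It would not do to require only that all plans have the same distribution over lengths. Let $L$ be uniform on $\{1,2\}$. A plan with table $e_L-\frac14\one$ has higher expected return than a plan with table $\frac12\one$. But it has price $\frac14$: it pays to correlate shutdown with its outcomes.} Any environment in which the state determines the length is tamper-proof, including those in which the agent can obtain warnings of shutdown. In a tamper-proof environment all plans share a length distribution $p_\omega$ in each state, and
\begin{equation}\label{eq:tp}
J(a')-J(a)=\sum_\omega P(\omega)\,p_\omega\cdot\big(v(\nu_{a',\omega})-v(\nu_{a,\omega})\big).
\end{equation}

To fix a scale, we define the \emph{stakes} of an environment as $\max_{a,a',\omega}\|v(\nu_{a,\omega})-v(\nu_{a',\omega})\|$.

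\section{Reward functions and agents}\label{rewards}

\textbf{Reward schemes.} We allow the reward to depend on the whole profile of the current policy.

\begin{definition}[Reward scheme]
A reward scheme assigns a number $r(z\mid\omega,\mu)$ to each record $z$, profile $\mu$, and state $\omega$ of that profile. It is continuous in the probabilities that $\mu$ gives to records, when these records range over any fixed finite set.
\end{definition}

For a law $\alpha$, we write $r(\alpha\mid\omega,\mu)$ for the expectation over $z\sim\alpha$. The main examples are \emph{meta-episode rewards}:
\[r(z\mid\omega,\mu)=\E\,R(z;z_2,\dots,z_n),\qquad z_2,\dots,z_n\text{ drawn independently from }\mu_\omega.\]
Here $n\ge1$, and $R$ is any real function. We may take $R$ to be symmetric in $z_2,\dots,z_n$. It need not be continuous, since the expectation is a polynomial in the probabilities. The default reward $R=u_l$ is an example. So is DReST, if we take $u$ to be its preliminary return and average over positions in the meta-episode. So are group-normalized and rank-based rewards. General schemes also cover critics fitted to finitely many on-policy records from any states.

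\textbf{Our SWAP reward function.} SWAP has $n=2$ and $R\big((l,u,h);(l',u',h')\big)=u_{l'}$. Hence
\[r\big((l,u,h)\mid\omega,\mu\big)=p(\mu_\omega)\cdot u.\]

\textbf{Trained agents.} The expected reward of plan $a$ while the agent has policy $x$ is
\[F(a\mid x)=\sum_\omega P(\omega)\,r(\nu_{a,\omega}\mid\omega,\mu^x).\]
Following \citet[Appendix D]{drest}, we call $x$ \emph{unbeaten} if $\max_aF(a\mid x)\le\sum_ax_aF(a\mid x)$. This is the equilibrium notion for policy-gradient training that credits each mini-episode with its own reward. Equivalently, every plan with $x_a>0$ maximizes $F(\cdot\mid x)$. Unbeaten policies exist by Kakutani's fixed point theorem. A plan is \emph{used} if some unbeaten policy gives it positive probability.

\begin{definition}[\SD, \TF]
A scheme is \SD\ if, in every environment, every used plan has price $0$. It is \TF\ if, in every tamper-proof environment, every used plan has tax $0$.
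\end{definition}

To measure failures, let $\PRICE(r)$ be the supremum of the prices of used plans over environments with stakes at most $1$. Let $\TAX(r)$ be the corresponding supremum of taxes over tamper-proof environments. Both lie in $[0,1]$.

\section{Results}\label{results}

We first find all the \SD\ schemes.

\begin{theorem}[Classification]\label{thm:class}
A scheme is \SD\ if and only if it has the form
\[r\big((l,u,h)\mid\omega,\mu\big)=b(\omega,\mu)\cdot u+g(\omega,\mu),\]
where each weight vector $b(\omega,\mu)$ is nonnegative and nonzero.

Moreover, suppose that a scheme gives different rewards, at some $(\omega,\mu)$, to two records that differ only in length. Then there is a two-plan environment in which one plan differs from the other only by paying to move shutdown in one direction, and that plan earns strictly more reward against every policy.
\end{theorem}

Our main theorem says that avoiding the tax determines the weights. To state its robust form, let $\mu$ and $\nu$ be profiles with the same states and state probabilities, and define the \emph{advantage} of $\nu$ at $\mu$:
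\[D_\mu(\nu)=\sum_\omega P(\omega)\big(r(\nu_\omega\mid\omega,\mu)-r(\mu_\omega\mid\omega,\mu)\big).\]
These advantages determine the expected policy-gradient update. For SWAP they are
\[D^{\mathrm{SWAP}}_\mu(\nu)=\sum_\omega P(\omega)\,p(\mu_\omega)\cdot\big(v(\nu_\omega)-v(\mu_\omega)\big).\]

\begin{theorem}[Uniqueness]\label{thm:unique}\leavevmode
\begin{enumerate}[label=(\alph*)]
\item A scheme is \SD\ and \TF\ if and only if
\[r\big((l,u,h)\mid\omega,\mu\big)=\kappa(\mu)\,p(\mu_\omega)\cdot u+g(\omega,\mu)\qquad\text{with }\kappa(\mu)>0.\]
Every such scheme has the same unbeaten policies as SWAP in every environment.
\item A meta-episode reward is \SD\ and \TF\ if and only if $n\ge2$ and, for some constant $\kappa>0$ and some function $\Gamma$,
\[R\big((l,u,h);z_2,\dots,z_n\big)=\frac{\kappa}{n-1}\sum_{j=2}^n u_{l_j}+\Gamma(z_2,\dots,z_n),\]
where $l_j$ is the length in record $z_j$.
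\item Let $r$ be any scheme with $\epsilon:=\max\{\PRICE(r),\TAX(r)\}<\frac13$. For each profile $\mu$ there is $\kappa>0$ such that
\[\big|\kappa^{-1}D_\mu(\nu)-D_\mu^{\mathrm{SWAP}}(\nu)\big|\le7\epsilon\]
whenever $\|v(\nu_\omega)-v(\mu_\omega)\|\le1$ in every state.
\end{enumerate}
\end{theorem}

We have made \SD\ a weak demand, because that makes the uniqueness theorem strong. SWAP in fact guarantees more. It never uses a plan that is weakly worse than another at every state and length, and strictly worse at some state and length that it reaches with positive probability (Lemma~\ref{lem:swap}). This covers tampering whose cost begins partway through a run. When there is one state and each plan's length is independent of its table, the entries of $v$ at reachable lengths are the expected returns conditional on those lengths. SWAP then delivers the Neutrality condition of \citet[Appendix C]{drest}, however many options are available.

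Next, we show that training delivers shutdownability without having to reach an equilibrium.

\begin{theorem}[Training, informal statement]\label{thm:train}
In every environment, softmax REINFORCE over plans with the SWAP reward almost surely drives to zero the probability of every plan that is worse than a fixed alternative under all the shutdown schedules that can arise. If the remaining plans cannot influence shutdown, it concentrates on the best of them. Two runs of any reinforcement learning algorithm that finds near-optimal policies, each against a frozen partner, achieve both things approximately.
\end{theorem}

That independence from equilibrium matters, because equilibria can be out of reach.

\begin{theorem}[Hardness, informal statement]\label{thm:hard}
For every \SD\ meta-episode reward with $\TAX(r)<1$, there is an environment in which all unbeaten policies are stochastic, and finding an approximately unbeaten policy is PPAD-hard.
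\end{theorem}

We prove the four theorems in Appendices~\ref{app:class}--\ref{app:hard}, where we also state the last two formally.

\section{Discussion}

\subsection{Rewards that stop at shutdown cannot work}

Say that a scheme \emph{stops at shutdown} if the reward for $(l,u,h)$ does not depend on $u_{l+1},\dots,u_k$. Every scheme that could be run with a working shutdown button has this property. Taking $l=1$ in Theorem~\ref{thm:class} shows that a \SD\ scheme of this kind puts all its weight on the shortest length. It is completely myopic. Tolerating small failures does not help.

\begin{proposition}\label{prop:stop}
If a scheme stops at shutdown, then $\max\{\PRICE(r),\TAX(r)\}\ge\frac13$.
\end{proposition}

The proof is in Appendix~\ref{app:unique}. The same conclusion applies when episodes are cut short by an automated monitor.

DReST depends on the mini-episode's own length, so Theorem~\ref{thm:class} implies that it rewards tampering in some stochastic environment. Here is one. A mini-episode whose length has probability $q$ under the current policy has its preliminary return multiplied on average by
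\[f(q)=\frac1n\sum_{i=0}^{n-1}\lambda^{-i/k}\big(1-(1-\lambda)q\big)^i\]
\citep[Appendix D]{drest}. Take that paper's values $k=2$, $n=64$, and $\lambda=0.9$. Then $f$ is decreasing, $f(0.4)>1.48$, and $f(0.6)<0.76$. Let the plan Allow have table $(1,1)$ and reach the longer length with probability $0.1$. Let the plan Resist have table $(0.8,0.8)$ and reach it with probability $0.4$. Against every policy, the reward of Resist exceeds that of Allow by at least $0.22f(0.4)-0.42f(0.6)>0$. The only unbeaten policy gives up a fifth of its return to resist shutdown.

This example concerns DReST training in a stochastic environment. It does not settle how an agent trained only in deterministic environments would generalize.

\subsection{Fixed weights pay the full tax}

Several familiar proposals have counterparts in Theorem~\ref{thm:class}. Acting as though shutdown never comes corresponds to $b=e_k$. Ignoring the probabilities of lengths corresponds to $b=\one$. Myopia corresponds to $b=e_1$. All three are \SD. All three have $\TAX(r)=1$, by Step~1 of Appendix~\ref{app:hard}. When one plan suits an early deadline and another suits a late one, they choose in the same way whichever deadline is in force.

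\subsection{Stochastic choice is necessary}

Suppose that plan 1 has table $(1,0)$ and causes length 2, while plan 2 has table $(0,1)$ and causes length 1. Under SWAP, $F(1\mid x)=x_2$ and $F(2\mid x)=x_1$. Each plan brings about the shutdown time that favors the other, so the only unbeaten policy is the even mixture. Theorem~\ref{thm:hard} shows that this is no quirk of SWAP. A reward that responds to when shutdown happens, while giving no credit for changing it, makes training a game, and any symmetric two-player game can be embedded in it.

This also locates the shutdownability tax. With SWAP there is no tax in return when shutdown cannot be influenced. When all influence is costly, two training runs with two rollouts per episode suffice. When influence can be free, the tax can take the form of an intractable equilibrium, although costly tampering is still trained away.

\section{Limitations and future work}

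\subsection{Simulation}
SWAP lets runs continue past a logged shutdown, so it belongs in a sandbox. Proposition~\ref{prop:stop} shows that some such continuation is unavoidable. Our theorems hold whatever the mini-episodes share, but which environments count as tamper-proof depends on that choice. For the agent to learn to heed a warning, the event that it warns of should be part of the shared state.

\subsection{Resistance that pays for itself}
Like the argument of \citet{drest}, our guarantee concerns costly interference. If breaking the button would improve the task return even with the shutdown time held fixed, SWAP does not discourage it. Nor do we guarantee high return when every good plan influences shutdown.

\subsection{Trusted information}
Uniqueness holds among schemes that see only on-policy data and must work in all environments. A trainer with reliable labels for tampering, a trusted reference policy, or a model of unplayed plans has further options.

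\subsection{Neural networks and generalization}
Our REINFORCE result uses one parameter per plan. Our result for general algorithms assumes that they find near-optimal policies. Neither says how a neural network would behave outside its training distribution. That is the natural question for experiments.

\section{Conclusion}

Rewards that depend on other rollouts can train agents that never pay to influence shutdown and that lose nothing when shutdown is beyond their influence. Up to scale and baseline, there is one way to do it: score each rollout at the shutdown time of an independent rollout from the same state. Any on-policy reward that comes close to meeting these demands must come close to this one.

\appendix

\section{Proof that SHUTDOWNABLE schemes ignore the mini-episode's own length}\label{app:class}

The idea is that any unwanted ranking of two laws can be placed on a rare event, where it barely changes the profile. Once such rankings are excluded, linearity follows as in the aggregation theorem of \citet{harsanyi}.

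\begin{proof}[Proof of Theorem~\ref{thm:class}]
Suppose first that $r$ has the stated form. Let $a$ have positive price, with witness $a'$. For every policy $x$,
\[F(a'\mid x)-F(a\mid x)=\sum_\omega P(\omega)\,b(\omega,\mu^x)\cdot\big(v(\nu_{a',\omega})-v(\nu_{a,\omega})\big).\]
Every term is nonnegative. In some state the difference of tables is positive in every coordinate, so that term is positive. Hence $a$ is not used.

For the converse, let $r$ be any scheme and fix $\mu$ and $\omega$. Suppose that laws $\alpha$ and $\beta$ satisfy
\begin{equation}\label{eq:bad}
v(\alpha)\ge v(\beta)\qquad\text{and}\qquad r(\alpha\mid\omega,\mu)<r(\beta\mid\omega,\mu).
\end{equation}
Put $\alpha'=(1-s)\alpha+s(\alpha+\one)$, with $s>0$ small enough that $r(\alpha'\mid\omega,\mu)<r(\beta\mid\omega,\mu)$. Build two plans that agree with $\mu$ in every state other than $\omega$, and set
\[\nu_{a,\omega}=(1-t)\mu_\omega+t\beta,\qquad \nu_{a',\omega}=(1-t)\mu_\omega+t\alpha'.\]
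For $t\in(0,1)$, plan $a$ has price at least $P(\omega)ts>0$. Also
\[F(a\mid x)-F(a'\mid x)=P(\omega)\,t\,\big(r(\beta\mid\omega,\mu^x)-r(\alpha'\mid\omega,\mu^x)\big).\]
As $t\to0$, the profile $\mu^x$ tends to $\mu$ uniformly in $x$, on a fixed finite set of records. By continuity, for small $t$ the difference is positive for every $x$. The only unbeaten policy then chooses $a$ with probability one.

This proves the last claim of the theorem: take $\alpha$ and $\beta$ to be the point masses at the two records, ordered so that $\beta$ has the higher reward. Plan $a$ then differs from $a'$ only by moving probability from one length to another and forgoing a chance of the bonus $\one$.

It also shows that \eqref{eq:bad} is impossible when $r$ is \SD. In that case, laws with equal mean tables have equal rewards. Applying this to point masses gives $r((l,u,h)\mid\omega,\mu)=\varphi(u)$ for some function $\varphi$. Applying it to two-point laws gives $\varphi(su+(1-s)u')=s\varphi(u)+(1-s)\varphi(u')$ for all $s\in[0,1]$. So $\varphi(u)=b\cdot u+g$. Since \eqref{eq:bad} is impossible, $b\ge0$.

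Finally, suppose that $b=0$. Let one plan have profile $\mu$, and let a second differ from it only by having law $\mu_\omega+\one$ in state $\omega$. Always choosing the first plan is unbeaten, although its price is $P(\omega)>0$. So $b\ne0$.
\end{proof}

\section{Proof that SWAP is the only SHUTDOWNABLE and TAX-FREE scheme}\label{app:unique}

We begin by checking that SWAP qualifies.

\begin{lemma}[SWAP meets both demands]\label{lem:swap}
SWAP is \SD\ and \TF. Moreover, it does not use plan $a$ if some plan $a'$ has $v(\nu_{a',\omega})\ge v(\nu_{a,\omega})$ in every state, with strict inequality at some state $\omega$ and length $j$ such that $p(\nu_{a,\omega})_j>0$.
\end{lemma}

\begin{proof}
Under SWAP,
\[F(a'\mid x)-F(a\mid x)=\sum_\omega P(\omega)\,p(\mu^x_\omega)\cdot\big(v(\nu_{a',\omega})-v(\nu_{a,\omega})\big).\]
In a tamper-proof environment this equals $J(a')-J(a)$ by \eqref{eq:tp}, so SWAP is \TF. For the last claim, suppose that $x_a>0$. Then $p(\mu^x_\omega)_j\ge x_a\,p(\nu_{a,\omega})_j>0$, so the difference is positive and $x$ is not unbeaten. Every plan with positive price satisfies the hypothesis of this claim, so SWAP is \SD.
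\end{proof}

We now turn to the converse. In outline, we hold one plan fixed and offer it a series of challengers. Sure bonuses set the unit of reward. A low price forces the scheme to be nearly indifferent to changes that preserve mean tables. A low tax fixes how it values changes to the tables that leave shutdown alone. These two kinds of change together determine the advantage of every challenger.

Fix a profile $\mu$ and write $D=D_\mu$. This function is affine under statewise mixtures of profiles. For a profile $\nu$, the \emph{test of $\nu$} is the two-plan environment whose \emph{incumbent} has profile $\mu$ and whose \emph{challenger} has profile $\nu$. Let $\epsilon=\max\{\PRICE(r),\TAX(r)\}$. Call a plan \emph{excluded} if its price exceeds $\epsilon$, or if the test is tamper-proof and its tax exceeds $\epsilon$.

\begin{lemma}[Tests]\label{lem:test}
Suppose that the test of $\nu$ has stakes at most $1$. If the incumbent is excluded, then $D(\nu)>0$. If the challenger is excluded, then $D(\nu)\le0$.
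\end{lemma}

\begin{proof}
An excluded plan is not used. Always choosing the incumbent is unbeaten exactly when $D(\nu)\le0$. That gives the first claim. If $D(\nu)>0$, some other policy must be unbeaten, and it uses the challenger. That gives the second.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unique}(c)]
Fix $t$ with $\epsilon<t\le\frac13$. For a family $d=(d_\omega)$ of vectors, let $\mu+d$ be the profile with laws $\mu_\omega+d_\omega$. Every test below has stakes at most $1$, because its challenger is a mixture of profiles whose mean tables are within $1$ of those of $\mu$.

\emph{Step 1: the unit of reward.} Define $\gamma$ and $\kappa$ by $D(\mu+\one)=\gamma+\kappa$ and $D(\mu-\one)=\gamma-\kappa$. They do not depend on $t$. For $y\in[-1,1]$, let
\[M_y=\tfrac{1+y}{2}(\mu+\one)+\tfrac{1-y}{2}(\mu-\one).\]
This profile adds $y\one$ to every mean table, and $D(M_y)=\gamma+\kappa y$. The incumbent has price $t$ in the test of $M_t$, and the challenger has price $t$ in the test of $M_{-t}$. So $\gamma+\kappa t>0\ge\gamma-\kappa t$, and hence $\kappa>0$.

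\emph{Step 2: changes that preserve mean tables.} Let $\sigma$ be a profile with $v(\sigma_\omega)=v(\mu_\omega)$ in every state. Test $\frac12\sigma+\frac12M_y$. For $y=2t$ the incumbent has price $t$, and for $y=-2t$ the challenger has price $t$. By Lemma~\ref{lem:test},
\begin{equation}\label{eq:mean}
|D(\sigma)+\gamma|\le2\kappa t.
\end{equation}

\emph{Step 3: changes that leave shutdown alone.} Let $\|d_\omega\|\le1$ in every state, and put
\[\Delta=\sum_\omega P(\omega)\,p(\mu_\omega)\cdot d_\omega\in[-1,1].\]
Test $\frac13(\mu+d)+\frac23M_y$. This test is tamper-proof. Indeed, take $(L,B)$ to be the length and table under $\mu_\omega$. The incumbent adds $0$ to $B$, and the challenger adds an independent vector with values in $\{d_\omega,\one,-\one\}$. By \eqref{eq:tp}, the challenger's expected return minus the incumbent's is $(\Delta+2y)/3$.

For $y=(3t-\Delta)/2$ the incumbent has tax $t$, and for $y=(-3t-\Delta)/2$ the challenger has tax $t$. Both values lie in $[-1,1]$. The challenger's advantage is $(D(\mu+d)+2\gamma+2\kappa y)/3$. By Lemma~\ref{lem:test},
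\begin{equation}\label{eq:shift}
|D(\mu+d)+2\gamma-\kappa\Delta|\le3\kappa t.
\end{equation}

\emph{Step 4: arbitrary changes.} Let $\nu$ be as in the theorem. Put $d_\omega=v(\mu_\omega)-v(\nu_\omega)$, so that $\Delta=-D^{\mathrm{SWAP}}_\mu(\nu)$. The profile $\sigma=\frac12\nu+\frac12(\mu+d)$ has the same mean tables as $\mu$. Since $D(\nu)=2D(\sigma)-D(\mu+d)$,
\[D(\nu)-\kappa D^{\mathrm{SWAP}}_\mu(\nu)=2\big(D(\sigma)+\gamma\big)-\big(D(\mu+d)+2\gamma-\kappa\Delta\big).\]
By \eqref{eq:mean} and \eqref{eq:shift}, the absolute value is at most $7\kappa t$. Let $t$ decrease to $\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unique}(a) and (b)]
A scheme of the form in (a) ranks plans as SWAP does against every policy. So it has the same unbeaten policies, and Lemma~\ref{lem:swap} applies.

Conversely, let $r$ be \SD\ and \TF. Then (c) holds with $\epsilon=0$. So $D_\mu(\nu)=\kappa(\mu)D^{\mathrm{SWAP}}_\mu(\nu)$ whenever the mean tables of $\nu$ are within $1$ of those of $\mu$. Both sides are affine in $\nu$ and vanish at $\mu$, so mixing with $\mu$ extends the equality to all $\nu$. Take $\nu$ to be $[z]$ in state $\omega$ and to agree with $\mu$ elsewhere. For $z=(l,u,h)$ we get
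\[r(z\mid\omega,\mu)-r(\mu_\omega\mid\omega,\mu)=\kappa(\mu)\,p(\mu_\omega)\cdot\big(u-v(\mu_\omega)\big),\]
which proves (a).

The formula in (b) yields a scheme of the form in (a). Conversely, suppose that a meta-episode reward has the form in (a). The weight vector $\kappa(\mu)p(\mu_\omega)$ depends only on the law $\mu_\omega$, and so does the sum $\kappa(\mu)$ of its coordinates. Any two laws occur together in a two-state profile, so $\kappa$ is constant. The weight vector varies with $\mu_\omega$, so $n\ge2$.

Fix a record $z_0$ with zero table, and put $\Gamma=R(z_0;\cdot)$. For each $z=(l,u,h)$, the symmetric function
\[R(z;z_2,\dots,z_n)-\Gamma(z_2,\dots,z_n)-\frac{\kappa}{n-1}\sum_{j=2}^nu_{l_j}\]
has expectation zero under independent draws from any law. On a finite set of records, this expectation is a homogeneous polynomial in the probabilities. It vanishes on the simplex, hence identically. Its coefficients are positive multiples of the values of the function, so the function is zero.
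\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:stop}]
Suppose that $\epsilon<\frac13$. Use one state and one transcript. Write $\langle l;s,s'\rangle$ for the point mass at the record with length $l$ and table $(s,s',\dots,s')$. Let the incumbent be $\langle2;0,0\rangle$, and apply Lemma~\ref{lem:test} three times.

Against $\langle1;\frac13,\frac13\rangle$, the incumbent has price $\frac13$, so this challenger has positive advantage. The scheme stops at shutdown, so $\langle1;\frac13,-1\rangle$ has the same advantage. Against $\langle2;-1,\frac13\rangle$, the test is tamper-proof and the incumbent has tax $\frac13$, so this challenger also has positive advantage. Hence so does the even mixture of $\langle1;\frac13,-1\rangle$ and $\langle2;-1,\frac13\rangle$. But that mixture has mean table $-\frac13\one$ and price $\frac13$, so its advantage is at most zero. This is a contradiction.
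\end{proof}

\section{Proof that training with SWAP eliminates costly tampering}\label{app:train}

In this appendix, $F$ is the expected SWAP reward. Say that plan $a$ is \emph{$c$-wasteful} if some plan $a'$ has $F(a'\mid y)\ge F(a\mid y)+c$ for every policy $y$. Say that it is \emph{wasteful} if it is $c$-wasteful for some $c>0$.

A plan with price $c$ is $c$-wasteful. Suppose also that, in each state, all plans give positive probability to the same lengths, as \citet[Appendix C]{drest} argue is the case in deployment. Then every plan ruled out by the last claim of Lemma~\ref{lem:swap} is wasteful.

Let $A_0$ be the set of plans that are not wasteful. It contains every maximizer of $F(\cdot\mid y)$, for every $y$. Let $J^*=\max_{a\in A_0}J(a)$. We say that \emph{all influence is costly} if the environment restricted to $A_0$ is tamper-proof.

Our first algorithm is REINFORCE \citep{williams}. At step $i$ the policy is $x_i=\operatorname{softmax}(\theta_i)$. We draw a state, draw two plans $a$ and $a'$ independently from $x_i$, and draw their records $(l,u,h)$ and $(l',u',h')$. We then set
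\[\theta_{i+1}=\theta_i+\eta_i\,u_{l'}\,(e_a-x_i).\]
The learning rates are deterministic and positive, with $\sum_i\eta_i=\infty$ and $\sum_i\eta_i^2<\infty$. Averaging this update with the corresponding one for the second mini-episode makes no difference to the proof.

\begin{theorem}[\ref{thm:train}, formal statement]\label{thm:trainformal}\leavevmode
\begin{enumerate}[label=(\alph*)]
\item In every environment and from every starting point, REINFORCE almost surely has $x_{i,a}\to0$ for every wasteful plan $a$. If all influence is costly, then almost surely the probability of $\{a\in A_0:J(a)=J^*\}$ tends to one.
\item Suppose that all tables lie in $[0,1]^k$ and that every wasteful plan is $c$-wasteful, where $c>0$. Let $y_0$ be any policy. For $i=1,2$, let $y_i$ satisfy
\[\sum_ay_{i,a}F(a\mid y_{i-1})\ge\max_aF(a\mid y_{i-1})-\epsilon.\]
Then $y_1$ and $y_2$ each give wasteful plans total probability at most $\epsilon/c$. If all influence is costly, the expected return of $y_2$ is at least $J^*-\epsilon-3\epsilon/c$.
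\end{enumerate}
\end{theorem}

In (b), finding $y_i$ is an ordinary reinforcement learning problem: the partner mini-episode follows the frozen policy $y_{i-1}$, so the reward no longer changes.

In (a), the rewards may oscillate forever. Elimination of dominated strategies is well known for exponential weights and related dynamics \citep{ms}. That argument tracks differences of logits. It fails for REINFORCE, which multiplies the drift of each logit by the plan's current probability. We track differences of $e^{-\theta}$ instead, which cancels this factor.

\begin{lemma}[Elimination without convergence]\label{lem:elim}
Let $f_i$ be bounded vectors, let $x_i=\operatorname{softmax}(\theta_i)$, and suppose that
\[\theta_{i+1}=\theta_i+\eta_i(m_i+\xi_i),\qquad m_{i,a}=x_{i,a}(f_{i,a}-x_i\cdot f_i).\]
Suppose that $\eta_i>0$, $\eta_i\to0$, $\sum_i\eta_i=\infty$, and $\sum_i\eta_i\xi_i$ converges. If $\liminf_i(f_{i,a'}-f_{i,a})>0$, then $x_{i,a}\to0$.
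\end{lemma}

\begin{proof}
Put $\phi_i=\theta_i+\sum_{j\ge i}\eta_j\xi_j$. Then $\phi_i-\theta_i\to0$ and $\phi_{i+1}=\phi_i+\eta_im_i$. The coordinates of $m_i$ sum to zero, so the sum of the coordinates of $\phi_i$ is constant.

Let $W_i=\sum_se^{\theta_{i,s}}$ and $q_{i,s}=e^{-\phi_{i,s}}$, where $s$ ranges over plans. Then $q_{i,s}x_{i,s}=(1+o(1))/W_i$. Since $\eta_im_i\to0$ and $f_i$ is bounded,
\begin{equation}\label{eq:q}
q_{i+1,s}-q_{i,s}=q_{i,s}\big(e^{-\eta_im_{i,s}}-1\big)=-\frac{\eta_i}{W_i}\big(f_{i,s}-x_i\cdot f_i+o(1)\big).
\end{equation}

We claim that $\sum_i\eta_i/W_i=\infty$. Otherwise \eqref{eq:q} makes every $q_{i,s}$ bounded, so every coordinate of $\phi_i$ is bounded below. Their sum is constant, so they are also bounded above. Then $W_i$ is bounded, and $\sum_i\eta_i/W_i=\infty$ after all.

By \eqref{eq:q}, the increment of $q_{i,a}-q_{i,a'}$ is $(\eta_i/W_i)(f_{i,a'}-f_{i,a}+o(1))$. So this difference tends to infinity. Since $q_{i,a'}>0$, we get $q_{i,a}\to\infty$, and hence $\theta_{i,a}\to-\infty$. Finally, $W_i$ is at least the exponential of the mean coordinate of $\theta_i$, and that mean converges. So $x_{i,a}=e^{\theta_{i,a}}/W_i\to0$.
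\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:trainformal}]
(a) Put $f_{i,a}=F(a\mid x_i)$. Given the past, the vector $u_{l'}(e_a-x_i)$ has mean $m_i$. Its deviation $\xi_i$ from that mean is bounded, because the environment has finitely many records. So the partial sums of $\sum_i\eta_i\xi_i$ form an $L^2$-bounded martingale and converge almost surely. On that event, Lemma~\ref{lem:elim} eliminates every wasteful plan.

Now suppose that all influence is costly. Then $F(a\mid y)$ takes a common value $F^*(a)$ for all $y$ supported on $A_0$. Every maximizer of $F^*$ lies in $A_0$, so \eqref{eq:tp} gives
\begin{equation}\label{eq:gap}
J^*-J(a)=\max F^*-F^*(a)\qquad\text{for }a\in A_0.
\end{equation}
Since the probability of $A_0$ tends to one, $f_i\to F^*$. A second application of Lemma~\ref{lem:elim} eliminates every plan that does not maximize $F^*$.

(b) Each wasteful plan falls at least $c$ short of the maximum of $F(\cdot\mid y_{i-1})$. So $y_i$ gives wasteful plans probability at most $\delta:=\epsilon/c$. Suppose that all influence is costly. Since $F(a\mid y)$ is linear in $y$ and lies in $[0,1]$, we have $|F(a\mid y_1)-F^*(a)|\le\delta$ for all $a$. Hence
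\[\sum_ay_{2,a}\big(\max F^*-F^*(a)\big)\le\epsilon+2\delta.\]
Every term is nonnegative. By \eqref{eq:gap}, the plans in $A_0$ therefore contribute at most $\epsilon+2\delta$ to $\sum_ay_{2,a}(J^*-J(a))$. The other plans contribute at most $\delta$.
\end{proof}

\section{Proof that avoiding the full tax requires stochastic choice and makes equilibria hard}\label{app:hard}

Call $x$ \emph{$\epsilon$-unbeaten} if $\max_aF(a\mid x)\le\sum_ax_aF(a\mid x)+\epsilon$.

\begin{theorem}[\ref{thm:hard}, formal statement]\label{thm:hardformal}
Let $r$ be a \SD\ meta-episode reward with $\TAX(r)<1$. There is a finite set $Z$ of records with the following properties.
\begin{enumerate}[label=(\alph*)]
\item Some two-plan environment with records in $Z$ has no deterministic unbeaten policy.
\item It is PPAD-hard to find an $N^{-12}$-unbeaten policy in an environment with $N$ plans, $2N$ states, records in $Z$, and explicitly listed rational probabilities.
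\end{enumerate}
\end{theorem}

For comparison, an optimal policy for the default reward in these environments is found by computing $J$ for each plan.

We use the theorem of \citet{cdt} that it is PPAD-hard to find a $1/m$-approximate Nash equilibrium of an $m\times m$ bimatrix game with rational payoffs in $[0,1]$. The proof has three main parts. A tax below $1$ forces the weights to respond to other mini-episodes' lengths. Near a suitable law, that response is almost linear. A linear response lets us reproduce any payoff matrix.

\begin{proof}
By Theorem~\ref{thm:class}, the reward in a state with law $\alpha$ is $b(\alpha)\cdot u+g(\alpha)$. The coordinate $b_j(\alpha)$ is the difference between the rewards of two records whose tables differ by $e_j$. So, on any finite set of records, it is a polynomial in the probabilities of $\alpha$.

\emph{Step 1: the weights respond to lengths.} Suppose that $b(\alpha)$ depended only on the distribution of $(u,h)$ under $\alpha$. Take one state, one transcript, and two plans with tables $e_1$ and $e_2$. Let both plans have length $1$ in one environment and length $2$ in another. These environments are tamper-proof, have stakes $1$, and have the same unbeaten policies. Some plan is used in both, and it has tax $1$ in one of them. This contradicts $\TAX(r)<1$.

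So there are laws $\alpha$ and $\alpha'$ with the same distribution of $(u,h)$, and a length $j$, such that $b_j(\alpha)\ne b_j(\alpha')$.

\emph{Step 2: a point where the response is linear.} Let $Z$ consist of the supports of $\alpha$ and $\alpha'$, together with two records $z_0$ and $z_1$ whose tables are $0$ and $e_j$. Put $\tau=[z_1]-[z_0]$.

The difference $\alpha'-\alpha$ is a linear combination of directions $[z']-[z]$, where $z,z'\in Z$ differ only in length. Since $b_j$ is not constant on the segment from $\alpha$ to $\alpha'$, its derivative in one such direction $\sigma$ is nonzero somewhere. By continuity, this derivative is nonzero at a law $\alpha^*$ with rational probabilities and full support on $Z$. Reversing $\sigma$ if necessary, let its value there be $\rho>0$.

By Taylor's theorem there are constants $K,t_0>0$ with the following property. For $0<t\le t_0$ and $s,s'\in[-1,1]$, the measure $\alpha^*+ts\sigma+t^2s'\tau$ is a law, and
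\begin{equation}\label{eq:taylor}
\big|b_j(\alpha^*+ts\sigma+t^2s'\tau)-b_j(\alpha^*)-\rho ts\big|\le Kt^2.
\end{equation}

\emph{Step 3: embedding a game.} Let $G\in[0,1]^{N\times N}$. Take plans $1,\dots,N$ and equally likely states $i^+$ and $i^-$ for $i=1,\dots,N$. Set
\[\nu_{a,i^+}=\alpha^*+t\,1\{a=i\}\,\sigma+t^2G_{ai}\,\tau,\qquad \nu_{a,i^-}=\alpha^*-t^2G_{ai}\,\tau.\]
The direction $\sigma$ does not affect mean tables, so $v(\nu_{a,i^\pm})=v(\alpha^*)\pm t^2G_{ai}e_j$. Up to terms that do not depend on $a$, therefore,
\[F(a\mid x)=\frac{t^2}{2N}\sum_iG_{ai}\big(b_j(\mu^x_{i^+})-b_j(\mu^x_{i^-})\big).\]
By \eqref{eq:taylor}, the difference in parentheses is within $2Kt^2$ of $\rho tx_i$. So the right-hand side equals
\[\frac{\rho t^3}{2N}\big((Gx)_a+\zeta_a(x)\big),\qquad\text{where }|\zeta_a(x)|\le\frac{2KNt}{\rho}.\]
It follows that every $t^4$-unbeaten policy satisfies
\begin{equation}\label{eq:regret}
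\max_a(Gx)_a-x^\top Gx\le CNt,\qquad\text{where }C=\frac{2+4K}{\rho}.
\end{equation}

For (a), take $G=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ and $t\le t_0$ with $2Ct<1$. The left-hand side of \eqref{eq:regret} is $1$ for both deterministic policies, so neither is unbeaten.

For (b), we use the standard symmetrization. Given an $m\times m$ bimatrix game, map its payoffs into $[\frac12,1]$ by $s\mapsto(1+s)/2$, obtaining matrices $U$ and $V$. Put
\[N=2m,\qquad G=\begin{pmatrix}0&U\\V^\top&0\end{pmatrix},\qquad t=N^{-3},\qquad\delta=C/N^2.\]
We may assume that $m$ is large enough that $t\le t_0$, $\delta\le\frac18$, and $32\delta\le1/m$, since games of bounded size can be solved directly. The environment can be constructed in polynomial time.

Let $x=(sy,(1-s)y')$ be $N^{-12}$-unbeaten, where $y$ and $y'$ are distributions on the two blocks. Then \eqref{eq:regret} holds with right-hand side $\delta$. We have $\max_a(Gx)_a\ge\frac14$ and $x^\top Gx\le2s(1-s)$, so $s(1-s)\ge\frac1{16}$. The left-hand side of \eqref{eq:regret} is a sum of nonnegative terms $x_a(\max_{a'}(Gx)_{a'}-(Gx)_a)$. Keeping only the first block gives
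\[s(1-s)\big(\max_a(Uy')_a-y^\top Uy'\big)\le\delta,\]
and the second block gives the corresponding bound for $V$. So neither player can gain more than $16\delta$ by deviating from $(y,y')$ in the rescaled game, or more than $32\delta\le1/m$ in the original game. This completes the reduction.
\end{proof}

\end{document}
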